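# Macroscopic equations for weakly noisy bistable neurons with slow synapses: from relay switching to an epidemic final-size law

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a range of inputs, many neuron models can either rest or spike. Galtier and Touboul proposed to describe a population of such cells by a firing-rate equation with a relay, in which all cells change state when their attractor disappears. Noise-induced switching was left outside that reduction. We derive the macroscopic equations for finitely many large populations of identical cells, coupled with arbitrary strength through linear synapses. The noise amplitude $\sigma$ tends to zero and the synaptic time constant is $\tau=\sigma^{-\kappa+o(1)}$. We assume that the bistable range ends at a generic subcritical Hopf bifurcation and a generic fold of cycles, where cells fall onto the other attractor. The limit holds as long as the macroscopic inputs meet these thresholds nondegenerately.

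For $0<\kappa<2$ the relay is the correct limit. For $\kappa>2$ it is wrong whenever complete switching would reverse the motion of the input. Only part of the population then switches, the input rebounds, and the switched fraction solves the final-size equation of the Kermack–McKendrick epidemic. This law is the same at both bifurcations and involves no escape rate, noise level or normal form coefficient. Under explicit conditions, an inhibitory population that bursts periodically for $\kappa<2$ stops after finitely many bursts for $\kappa>2$. All hypotheses are verified for a range of FitzHugh–Nagumo parameters.

## Author Summary

A firing-rate model assigns a level of activity to each input. When a neuron can either rest or fire at the same input, the model must also say how many neurons do each. We determine this number for large networks of identical bistable cells with weak noise and slow synapses. If the noise is weak enough compared with the speed of the synapses, the cells switch together. If the synapses are slower, the cells switch one by one in a brief avalanche, which inhibition can stop before it is complete. The size of the avalanche obeys the same formula as the size of an epidemic. It can be computed from the synaptic weights, the input and the mean voltages of a noiseless cell.

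## Introduction

Firing-rate equations can be obtained from spiking neurons by averaging over spikes when the synapses are slow [2, 3]. Galtier and Touboul [1] combined this idea with a mean-field limit for noisy networks. Their reduction rests on an effective non-linearity, computed from a single neuron under constant input. They distinguished *regime I*, where this function is single-valued, from *regime II*, where rest and spiking coexist and it has two branches. The weakly noisy Hodgkin–Huxley neuron is their main example of regime II.

For regime II they proposed a relay: a population stays on its branch until the branch ends, and then jumps to the other one. Their simulations showed discrepancies, which they attributed to random switching of individual cells and regarded as beyond the reach of reduced models. This leaves two questions. Does a regime II network have a closed deterministic macroscopic equation? If so, is it the relay?

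Much is known about a single unit. Berglund and Gentz [5] analyzed noisy slow passage through bifurcations. At a fold, noise takes over when its variance exceeds the sweep rate; see [6] for a recent study of that crossover. Noisy bursting of one cell is treated in [7], and rest–spike switching at fixed input in [8]. For populations, rigorous slow-fast reductions such as [4] concern cells held in a single cluster by the coupling. The closest work is that of Herrmann, Niethammer and Velázquez [9, 10], on particles in a one-dimensional double well whose mean position is prescribed. In their Kramers regime, the constraint pins the common force at a threshold while mass passes continuously between the wells, and they prove convergence to a rate-independent law.

A synapse acts differently, because it integrates the activity. The fraction of cells that have switched controls the *velocity* of the input, so the input can overshoot. We show that this overshoot has a universal macroscopic effect.

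Under the hypotheses stated below, and away from degenerate threshold crossings, we answer both questions for every power-law relation between $\tau$ and $\sigma$ except $\tau=\sigma^{-2+o(1)}$. A closed equation exists, with one input and one spiking fraction per population. Below this scale its switching rule is the relay. Above it, the rule is the final-size relation of Kermack and McKendrick [11]. The cells may have any dimension, noise acts on the voltage only, and the population sizes may diverge at any rate.

Material and Methods defines the networks and the two switching laws. Results states the limit theorem and applies it to population bursting. The Discussion describes the limits of the theorem, and the appendices contain its proof. The proof borrows two known devices: Poisson equations for metastability [12, 13] and perturbed test functions [14].

## Material and Methods

### Neurons and networks

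There are $P$ populations, of sizes $N_\alpha$. Neuron $i$ of population $\alpha$ has state $X^i=(v^i,Z^i)$, consisting of its voltage and finitely many other variables. With $f_\alpha=(F_\alpha,G_\alpha)$ smooth and $e=(1,0,\dots,0)$,

$$dX^i=\big(f_\alpha(X^i)+x^\alpha e\big)\,dt+\sigma e\,dW^i,\tag{1}$$

where the $W^i$ are independent Brownian motions. Let $\bar v^\alpha$ be the mean voltage of population $\alpha$. As in [1], the effective input $x^\alpha$ is the sum of an external input $I^\alpha(t/\tau)$, of class $C^1$, and of $\sum_{\alpha'}J_{\alpha\alpha'}\bar v^{\alpha'}$ filtered by the kernel $\tau^{-1}e^{-t/\tau}$. Equivalently,

$$\tau\dot x^\alpha=-x^\alpha+\sum_{\alpha'}J_{\alpha\alpha'}\bar v^{\alpha'}+\hat I^\alpha(t/\tau),\qquad \hat I=I+I'.\tag{2}$$

The matrix $J$ is fixed and arbitrary. We call $T=t/\tau$ the slow time.

### Regime II neurons

Drop the population index. The *frozen system* is $\dot X=f(X)+xe$ with $x$ constant, and $\mathcal F$ denotes differentiation along it. We assume the following for $x$ in an open interval $\mathcal I$ containing two values $I_F<I_H$.

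**(H1) Rest.** For $x\le I_H$ there is a continuous branch of equilibria $\mathcal A_0(x)$, linearly stable for $x<I_H$. At $I_H$ a simple pair of eigenvalues $\pm i\omega_0$ crosses the imaginary axis transversally, the other eigenvalues have negative real part, and the first Lyapunov coefficient is positive. Moreover $i\omega_0$ is not an eigenvalue of $\partial_ZG$ there.

**(H2) Spiking.** For $x\ge I_F$ there is a continuous branch of periodic orbits $\mathcal A_1(x)$, hyperbolic and attracting for $x>I_F$. At $I_F$ it ends in a fold of cycles, with nonzero quadratic coefficient and transversal dependence on $x$. The remaining multipliers lie in the open unit disc.

**(H3) Connections.** At $x=I_H$, every other orbit that tends to $\mathcal A_0$ in negative time tends to $\mathcal A_1$ in positive time. At $x=I_F$ the same holds with $\mathcal A_0$ and $\mathcal A_1$ exchanged.

**(H4) Dissipation.** The state space is a closed set, invariant under (1). It carries a $C^2$ function $\mathcal V\ge1+v^2$ with compact sublevel sets such that, locally uniformly in $x$,

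$$\mathcal F\mathcal V\le C-c\mathcal V,\qquad(\partial_v\mathcal V)^2\le C\mathcal V,\qquad|\partial_v^2\mathcal V|\le C.$$

No assumption is made on other invariant sets.

### Macroscopic activity and switching laws

Let $m_j(x)$ be the time average of $v$ on $\mathcal A_j(x)$. Beyond the end of its branch, we extend $\mathcal A_j$ and $m_j$ by their last values. If a fraction $p^\alpha$ of population $\alpha$ is spiking, its macroscopic activity is

$$\nu^\alpha=(1-p^\alpha)\,m_0^\alpha(x^\alpha)+p^\alpha m_1^\alpha(x^\alpha).$$

The macroscopic equation is

$$\frac{dx^\alpha}{dT}=\mathcal U^\alpha(x,p,T):=-x^\alpha+\sum_{\alpha'}J_{\alpha\alpha'}\nu^{\alpha'}+\hat I^\alpha(T).\tag{3}$$

Initially we require $x^\alpha<I_H^\alpha$ if $p^\alpha<1$, and $x^\alpha>I_F^\alpha$ if $p^\alpha>0$. The vector $p$ is constant except at *contacts*, the times at which an input reaches the end of an occupied branch. At a contact of population $\alpha$ we set

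- $\mu=x^\alpha-I^\alpha_H$ and $q=1-p^\alpha$ at the Hopf point;
- $\mu=I^\alpha_F-x^\alpha$ and $q=p^\alpha$ at the fold.

Thus $q$ is the fraction of *exposed* cells, whose attractor is lost when $\mu>0$. Let $u(q)$ be the value that (3) gives to $d\mu/dT$ at the contact, viewed as a function of $q$. It is affine:

$$u(q)=u(0)+Bq,\qquad B=-J_{\alpha\alpha}\,(m_1^\alpha-m_0^\alpha).$$

Write $q^-$ and $q^+$ for the values of $q$ before and after the contact. The contact is *regular* if it concerns one population only, $u(q^-)>0$, and $u(0)\ne0$.

**Relay law.** $q^+=0$.

**Final-size law.** If $u(0)>0$, then $q^+=0$. If $u(0)<0$, let $q_c\in(0,q^-)$ be the zero of $u$. Then $q^+$ is the unique solution in $(0,q_c)$ of

$$q^+e^{-q^+/q_c}=q^-e^{-q^-/q_c}.\tag{4}$$

A solution on $[0,T_*]$ is *regular* if each $x^\alpha$ stays in $\mathcal I_\alpha$ and there are finitely many contacts, all regular and none at $T_*$.

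With $p^\alpha\in\{0,1\}$ and the relay law, (3) is the adiabatic form of the regime II model of [1]. Indeed, the effective non-linearity there is built so that the stationary activity on branch $j$ is $m_j(x)$.

## Results

### The macroscopic limit

**Theorem 1.** *Assume (H1)–(H4) for each population. Let $\sigma\to0$, let every $N_\alpha\to\infty$ at any rate, and suppose that*

$$\frac{\log\tau}{\log(1/\sigma)}\to\kappa\in(0,\infty),\qquad\kappa\ne2.$$

*Let $(x,p)$ be a regular solution of (3) on $[0,T_*]$, with the relay law if $\kappa<2$ and the final-size law if $\kappa>2$. Write $x_\sigma$ for the input of the network (1)–(2).*

*Take deterministic initial data with $x_\sigma(0)\to x(0)$ and bounded population averages of $\mathcal V$. Suppose that fixed compact subsets of the basins of $\mathcal A_1^\alpha(x^\alpha(0))$ and $\mathcal A_0^\alpha(x^\alpha(0))$ contain fractions $p^\alpha(0)+o(1)$ and $1-p^\alpha(0)+o(1)$ of population $\alpha$. An unoccupied branch imposes no condition. Then the following hold in probability.*

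1. *$\sup_{T\le T_*}|x_\sigma(\tau T)-x(T)|\to0$.*
2. *If $T\in(0,T_*]$ is not a contact, then at time $\tau T$ a fraction $p^\alpha(T)+o(1)$ of population $\alpha$ is within $o(1)$ of $\mathcal A_1^\alpha(x^\alpha(T))$, and a fraction $1-p^\alpha(T)+o(1)$ is within $o(1)$ of $\mathcal A_0^\alpha(x^\alpha(T))$.*
3. *For such $T$ and any window $1\ll t_w\ll\tau$, the average of $\bar v^\alpha$ over $[\tau T-t_w,\tau T]$ tends to $\nu^\alpha(T)$.*

The two laws differ exactly when $u(0)<0$, that is, when complete switching would reverse the motion of the input. Suppose for example that a fully resting population reaches $I_H$ at speed $u(1)<B$. For $\kappa>2$, the fraction $z$ that starts spiking is the positive root of

$$1-z=e^{-R_0z},\qquad R_0=\frac{B}{B-u(1)}.$$

This is the classical formula for the size of an epidemic.

The mechanism is as follows. For $\kappa>2$, cells escape just before the bifurcation, at a rate that grows very steeply with the input. In suitable units, the input $\xi$ and the exposed fraction obey

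$$\xi'=u(q),\qquad q'=-e^{\xi}q.\tag{5}$$

This is the SIR model, with $q$ as the susceptibles and the escape rate $e^\xi$ as the infectives. It conserves $e^\xi+B(q-q_c\log q)$. Since the rate vanishes before and after the avalanche, (4) follows. For $\kappa<2$, the input passes the bifurcation before the cells react, and they all leave before the feedback can rescue them.

### Population bursting

**Corollary 2.** *Let $P=1$ with constant external input, and suppose that $\mathcal U(x,0)>0>\mathcal U(x,1)$ on $[I_F,I_H]$. Let $p_H$ and $p_F$ be the zeros of $\mathcal U(I_H,\cdot)$ and $\mathcal U(I_F,\cdot)$, and suppose that $p_H<p_F$. Start from $p=0$ and $I_F<x<I_H$.*

*(a) Under the relay law, the solution is regular for all time and periodic after its first contact.*

*(b) Under the final-size law, suppose that no contact sends $p$ exactly to $p_F$. Then the solution is regular for all time, has at most $\lceil p_H/(p_F-p_H)\rceil$ contacts, and converges to an equilibrium with $0<p<1$.*

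The inequality $p_H<p_F$ holds, for instance, if $J<0$ and $m_j(I_F)\le m_j(I_H)$ for both branches. Theorem 1 transfers each scenario to the network on every bounded interval of slow time.

*Proof.* Part (a) follows from the signs of $\mathcal U$.

In (b), $u(0)<0$ at both thresholds. Between contacts, $x$ solves a scalar autonomous equation. It can therefore reach $I_H$ only if $p<p_H$ and, since $p\neq p_F$, it can reach $I_F$ only if $p>p_F$. All contacts are thus regular.

The function $\Theta(q)=q-q_c\log q$ satisfies $\Theta(q_c-h)>\Theta(q_c+h)$ for $0<h<q_c$. Hence (4) gives $0<q_c-q^+<q^--q_c$. At $I_H$ this reads $0<p^+-p_H<p_H-p^-$, and the situation at $I_F$ is symmetric. Each contact therefore brings $p$ into $[p_H,p_F]$ or reduces its distance to that interval by at least $p_F-p_H$. The initial distance is $p_H$. After the last contact, $x$ is bounded and monotone. ∎

### The FitzHugh–Nagumo model

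Here $f(v,w)=\big(v-v^3/3-w,\ \epsilon(v-aw+b)\big)$.

**Proposition 3.** *Fix $b\in\mathbb R$, $0<\epsilon<1$ and $J<0$, and let $a_B=1/(1+\sqrt{1-\epsilon})$. For $a>a_B$ close enough to $a_B$, hypotheses (H1)–(H4) hold on some interval $\mathcal I$. There is also a constant input for which all hypotheses of Corollary 2 hold.*

The proof is in Appendix D. In the example given there, the limit for $\kappa<2$ bursts forever. The limit for $\kappa>2$ has a single avalanche, which recruits about 45% of the cells.

### The Hodgkin–Huxley model

Hypothesis (H4) holds with $\mathcal V=1+v^2$ on $\mathbb R\times[0,1]^3$, and $\partial_ZG$ is diagonal with negative entries. The remaining conditions are the generic form of the bifurcation diagram computed numerically in [1]. We do not prove them for this model, nor for the classical FitzHugh–Nagumo parameters.

## Discussion

In the setting of Theorem 1, random switching does not prevent a deterministic reduction. The binary branch label of [1] has to be replaced by a fraction, and for $\kappa>2$ that fraction jumps according to (4). Noise causes the partial switching, but its amplitude drops out of the law. Identical cells under a common input can thus end up in a mixed state whose composition records the history of that input.

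The theorem does not cover $\kappa=2$, synapses slower than every power of $1/\sigma$, or tangential, simultaneous or accumulating contacts. It requires identical cells and weights within each population. We expect a spread of thresholds wider than the avalanche window to change the law. Finally, the result is asymptotic and gives no convergence rate. It makes no quantitative claim about the simulations of [1], which used synapses of 10 ms.

## Appendix A: Reduction to a single contact

Put $\Lambda=\log^2(1/\sigma)$. The constants $C,c>0$ do not depend on $\sigma$ or $N_\alpha$. A quantity is *negligible*, written $\varepsilon$, if it is $O(\sigma^\gamma)$ for some fixed $\gamma>0$. It remains negligible after multiplication by $\sigma^{-o(1)}$, in particular by a power of $\Lambda$. Random $o(1)$ terms tend to zero in probability. An event is *very likely* if its complement has probability $O(\sigma^j)$ for every $j$.

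### A barrier principle

**Lemma A1.** *Let $\mathcal M$ be a continuous local martingale, and let $\lambda>0$ and $\langle\mathcal M\rangle_\infty$ be bounded by a fixed power of $1/\sigma$. Very likely, for all $t\le t'$,*

$$\mathcal M_{t'}-\mathcal M_t\le\lambda\big(\langle\mathcal M\rangle_{t'}-\langle\mathcal M\rangle_t\big)+\Lambda^{3/4}/\lambda.$$

*Proof.* By scaling and time change, we may take $\lambda=1$ and $\mathcal M$ a Brownian motion on an interval of polynomial length. For an integer $j$, consider the oscillation of $\mathcal M$ on $[j-1,j]$ and $\sup_{t\ge j}(\mathcal M_t-\mathcal M_j-(t-j))$. Each exceeds $\Lambda^{3/4}/2$ with probability $O(e^{-\Lambda^{3/4}})$. Sum over $j$. ∎

Let $V$ be an Itô process and $c_0\ge0$. Apply the lemma to the martingale part of $V$, restricted to the times at which

$$\text{drift}\le-c_0-\lambda\times\text{variance rate}.$$

Very likely, on every interval $[t,t']$ where this inequality holds,

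$$V_{t'}\le V_t-c_0(t'-t)+\Lambda^{3/4}/\lambda.\tag{A.1}$$

We call this the *barrier principle*. The endpoints need not be stopping times.

We stop the network if its input leaves a compact neighborhood, in $\prod\mathcal I_\alpha$, of the macroscopic trajectory. For large $C_0$, each population average of $\mathcal V$ has drift at most $-1$ and variance rate at most $C\sigma^2$ while it lies in $[C_0,C_0+1]$. It very likely stays below $C_0+1$, and we also stop if it does not. The convergence proved below shows that stopping has vanishing probability. Before stopping,

$$|\dot x_\sigma|\le C/\tau.$$

By Cauchy–Schwarz, any fraction $h$ of a population contributes at most $C\sqrt h$ to its mean voltage.

By Markov's inequality, a property that holds for each neuron with probability $1-o(1)$, uniformly, fails for an $o(1)$ fraction of the neurons. We *discard* those neurons. In particular, we discard a neuron if one of our applications of Lemma A1 fails for it, and we argue path by path for the *retained* neurons.

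Applying Lemma A1 to $\pm W^i$ and using Gronwall's inequality, we see that a retained neuron follows the frozen flow up to $o(1)$ on bounded time intervals, when it starts in a fixed compact set.

### Coordinates at the end of a branch

Let $\mathcal C$ be $\mathcal A_0(I_H)$ or $\mathcal A_1(I_F)$, with $\mu$ as above. We use the following standard facts, which hold near $\mathcal C\times\{\mu=0\}$ with any prescribed finite order of smoothness.

The frozen system has an exponentially attracting center manifold that depends smoothly on $\mu$. There is a smooth projection onto it, along strong stable fibers, which commutes with the flow [15, 16]. Composing normal form coordinates [17, 18] with this projection gives the following functions of $(X,\mu)$.

*At the Hopf point* there is a complex coordinate $\zeta$ such that $\mathcal F\zeta$ depends only on $(\zeta,\mu)$ and

$$\mathcal F\zeta=\omega(\mu)\zeta+c_1(\mu)|\zeta|^2\zeta+O(|\zeta|^5).$$

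Here $\omega(0)=i\omega_0$, $A:=2\operatorname{Re}\omega'(0)>0$ and $2\operatorname{Re}c_1(0)=1$. We put $\rho=|\zeta|^2$ and $n=1$.

*At the fold* there are a real coordinate $\rho$ and a phase $\vartheta$ with

$$\mathcal F\rho=A\mu+\rho^2+O(\mu^2+|\mu\rho|+|\rho|^3),\qquad\mathcal F\vartheta=1+O(|\mu|+|\rho|),$$

where $A>0$. We put $n=2$.

With $\chi(\rho)=\rho^{2-n}$, both cases read

$$\mathcal F\rho=\chi(\rho)\Big[A\mu+\rho^n+O\big((|\mu|+|\rho|)(|\mu|+|\rho|^n)\big)\Big].$$

Let $Q$ be the squared distance to the center manifold, integrated along the frozen flow over a large fixed time. It is comparable to that squared distance, and

$$\mathcal FQ\le-cQ,\qquad|\nabla Q|^2\le CQ.\tag{A.2}$$

Gradients are taken in $(X,\mu)$. The *chart* is the region $|\rho|\le\rho_0$, $Q\le Q_0$, $|\mu|\le\mu_0$, for small constants with $\mu_0\ll\rho_0^2$. In it,

$$\Delta:=|\mu|+\operatorname{dist}(X,\mathcal C)\le C\big(|\mu|+|\rho|^{n/2}+\sqrt Q\big).$$

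**Lemma A2.** *There are a constant $D>0$ and a smooth function $\Psi$ such that*

$$\tfrac12(\partial_v\rho)^2=D\chi(\rho)+\mathcal F\Psi+O(\chi(\rho)\Delta),\qquad|\Psi|+|\nabla\Psi|^2+|\nabla\rho|^2\le C\chi(\rho).$$

*At the Hopf point, also $\frac12\partial_v^2\rho=D+O(\Delta)$.*

*Proof.* At the Hopf point, let $b_0$ be the value of $\partial_v\zeta$ at the bifurcation. The differential of $\zeta$ there is a left eigenvector of the Jacobian for $i\omega_0$. If $b_0=0$, it would give a left eigenvector of $\partial_ZG$, contrary to (H1). Now

$$\tfrac12(\partial_v\rho)^2=|b_0|^2\rho+\operatorname{Re}(b_0^2\bar\zeta^2)+O(\rho\Delta).$$

Take $D=|b_0|^2$ and $\Psi=\operatorname{Re}(ib_0^2\bar\zeta^2)/(2\omega_0)$.

At the fold, differentiating the normal form in $\mu$ gives $-\partial_v\rho+\mathcal F\partial_\mu\rho=A$ on $\mathcal C$. So $\partial_v\rho$ has mean $-A\neq0$ on $\mathcal C$. Let $D$ be the mean of $\frac12(\partial_v\rho)^2$ on $\mathcal C$, and let $\Psi(\vartheta)$ be a periodic primitive of $\frac12(\partial_v\rho)^2-D$ along $\mathcal C$. ∎

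We rescale by

$$\delta^{n+1}=\max(D\sigma^2,1/\tau),\qquad y=\frac\rho\delta,\qquad M=-\frac{A\mu}{\delta^n},\qquad s=\delta t,\qquad\eta=\frac{D\sigma^2}{\delta^{n+1}}.$$

We always have $|dM/ds|\le C$. If $\kappa>2$, then $\eta=1$ and $dM/ds$ is negligible. If $\kappa<2$, then $\eta$ is negligible. In the chart, Itô's formula gives

$$dy=\Big[\chi(y)(y^n-M+R)+O\big(\eta+\delta+\sqrt{|\rho|}\big)\Big]ds+\beta\,d\widetilde W,\tag{A.3}$$

where $\widetilde W$ is a Brownian motion in the time $s$ and

$$|R|\le C(|\mu|+|\rho|)(|y|^n+|M|),\qquad\beta^2=\sigma^2\delta^{-3}(\partial_v\rho)^2\le C\eta\chi(y).$$

### Following and changing branches

**Lemma A3.** *The following hold for retained neurons.*

*(a) Suppose that the input stays in a compact set where $\mathcal A_j$ is a hyperbolic attractor, and that the neuron starts in a fixed compact subset of its basin. After time $\Lambda$, it stays within $C\sqrt\Lambda(\sigma+1/\tau)$ of $\mathcal A_j(x_\sigma)$.*

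*(b) Suppose that such a neuron then approaches the end of its branch. While it is in the chart:*

- *(i) $Q\le C\Lambda(\sigma+1/\tau)^2$.*
- *(ii) At the fold, $y\ge-3\sqrt{M+\Lambda}$ as long as $M\ge0$.*
- *(iii) On intervals where $M\ge\Lambda$, $y$ does not cross $[\Lambda^{1/3},\Lambda^{1/3}+1]$ upward. Nor does it cross $[1,2]$ upward at the Hopf point, or $[-3,-2]$ at the fold.*

*(c) If this neuron has $y\le\Lambda^{1/3}$ at a time when $M\ge\Lambda$, it stays within $o(1)$ of $\mathcal A_j(x_\sigma)$ for as long as $M\ge\Lambda$.*

*Proof.* (a) The neuron enters a small neighborhood of the attractor in bounded time. There the construction of $Q$, applied to $\mathcal A_j(x)$, gives a function $Q_j$ satisfying (A.2). When $Q_j\ge\Lambda(\sigma+1/\tau)^2$, the process $\log Q_j$ has drift at most $-c$ and variance rate at most $C/\Lambda$. Apply (A.1) with $\lambda$ of order $\Lambda$. The descent takes time $O(\log(1/\sigma))$.

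(b) The same argument gives (i). For (ii), the process $V=-y/\sqrt{M+\Lambda}$ starts near $1$. By (A.3), for $V\in[2,3]$ it has drift at most $-\sqrt\Lambda$ and variance rate at most $C/\Lambda$. For (iii), in each band $y$ has drift at most $-\Lambda\chi(y)/2$ and variance rate at most $C\chi(y)$. In both cases (A.1) forbids the crossing.

(c) By (b), the distance to the attractor is at most $C\sqrt{|\mu|}+o(1)$. For each fixed small $\mu_1>0$, the neuron lies in a compact subset of the basin whenever $\mu=-\mu_1$. So (a) applies when $\mu\le-2\mu_1$. Let $\mu_1\to0$. ∎

**Lemma A4.** *Suppose that a retained neuron in the chart satisfies (i), with $y=\Lambda$, $M\le\Lambda/4$ and $\mu=o(1)$. One unit of $s$ later it follows the other branch as in Lemma A3(a). Meanwhile it stays in a fixed compact set.*

*Proof.* During this unit of time, $M\le\Lambda/3$. For $y\ge\Lambda/2$ in the chart, $1/y$ has drift at most $-1/5$ and variance rate at most $C\Lambda^{-3}$. By (A.1), $y$ stays above $\Lambda/2$, and $\rho$ reaches $\rho_0$ within $O(1/\Lambda)$ units of $s$. The neuron is then within $o(1)$ of the compact set $\{\rho=\rho_0,\ Q=0,\ \mu=0\}$. Orbits through this set tend to $\mathcal C$ in negative time, so by (H3) it lies in the other basin. Apply Lemma A3(a). ∎

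**Lemma A5.** *Consider a time interval on which, apart from a fraction $h$, every neuron stays within $o(1)$ of a branch. We allow each neuron one transit, of duration at most $t_{\rm tr}$, in a fixed compact set. Let $p_\sigma$ be the fraction assigned to the spiking branch. Then for $t<t'$ in this interval,*

$$\Big|\int_t^{t'}\big[\bar v-(1-p_\sigma)m_0(x_\sigma)-p_\sigma m_1(x_\sigma)\big]\Big|\le\big(o(1)+C\sqrt h\big)(t'-t)+C(1+t_{\rm tr}).$$

*The same bound holds for $\tau\big(x_\sigma(t')-x_\sigma(t)\big)-\int_t^{t'}\mathcal U(x_\sigma,p_\sigma,\cdot/\tau)$.*

*Proof.* A resting neuron has voltage $m_0(x_\sigma)+o(1)$. For a spiking neuron, cut time into successive periods of the current cycle. On each period it follows the frozen flow up to $o(1)$, so its mean voltage is $m_1(x_\sigma)+o(1)$. Transits and incomplete periods give the last term. Now use (2). ∎

### Proof of Theorem 1

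Let $T_0$ be a contact. Let $t_0$ be the first time at which $M=\Lambda$ after a fixed slow time slightly before $T_0$. Appendices B and C prove the following.

**Proposition A6.** *Suppose that $t_0/\tau\to T_0$ and $x_\sigma(t_0)\to x(T_0)$. Suppose also that, on the approach to $t_0$, the retained neurons follow their branches as in Lemma A3, in proportions $p(T_0^-)+o(1)$. Let $q^+$ be given by the law in Theorem 1. Then, with probability tending to one, there is a time $t_0'=t_0+o(\tau)$ with these properties:*

- *A fraction $q^--q^++o(1)$ of the population has joined the other branch or is on its way there, with $t_{\rm tr}=O(\Lambda/\delta)$.*
- *If $q^+>0$, then $M(t_0')=2\Lambda$, and a fraction $q^++o(1)$ has stayed in the chart and has $y\le\Lambda^{1/3}$.*

We deduce the theorem by induction over the contacts. Start at time $0$ or at the time $t_0'$ of the previous contact. Run the network until $M=\Lambda$ for some occupied branch. By Lemmas A3 and A5, the uniformly Lipschitz path $x_\sigma(\tau\,\cdot)$ satisfies the integral form of (3) up to $o(1)$, with the correct constant $p$. Every limit point therefore solves (3).

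This solution is unique. The field is locally Lipschitz except at the fold end of an occupied spiking branch, where $m_1$ is a $C^1$ function of $\sqrt{x-I_F}$. A solution that starts there after a rebound satisfies $|\mu|\ge c(T-T_0)$ for $T$ near $T_0$, because $u(q^+)<0$. Gronwall's inequality then applies with the integrable coefficient $C(T-T_0)^{-1/2}$.

It remains to locate the end of the run. After a rebound with $q^+>0$, Lemma A5 gives, for a short fixed slow time,

$$\tau\big(\mu(t)-\mu(t_0')\big)\le\tfrac12u(q^+)(t-t_0')+C\Lambda/\delta.$$

Here $\kappa>2$, so the last term is negligible in the variable $M$. Hence $M$ does not return to $\Lambda$ during that time. Afterwards, convergence keeps the input away from the ends of occupied branches until the next contact. The run cannot outlast that contact by a fixed slow time, since $u(q^-)>0$ would make $\mu$ positive.

The hypotheses of Proposition A6 thus hold at the next contact. The input moves by $o(1)$ between $t_0$ and $t_0'$, which completes the induction. Statements 2 and 3 follow from Lemmas A3 and A5. ∎

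## Appendix B: The avalanche, $\kappa>2$

### An explicit test function

Define $M_0$, $\theta$ and $Y$ by

$$\frac{n^2}{n+1}M_0^{1+1/n}=\log(\sigma^2\tau),\qquad\theta=nM_0^{1/n},\qquad Y=M_0^{1/n}+M_0^{1/(2n)}.$$

Then $M_0=o(\log(1/\sigma))$, and both $\theta$ and $Y$ lie between $c\Lambda^{1/6}$ and $C\Lambda^{1/4}$. Put $y_-=0$ at the Hopf point and $y_-=-\Lambda$ at the fold. For $y_-\le y\le Y$ and $M_0-2\le M\le3\Lambda$, let

$$U(y)=My-\frac{y^{n+1}}{n+1},\qquad g(y)=\int_{y_-}^ye^{U(y)-U(w)}\,dw,$$

$$\frac1{k(M)}=\int_{y_-}^Y\frac g\chi,\qquad\phi(y,M)=k(M)\int_{y_-}^y\frac g\chi .$$

The function $\phi$ increases from $0$ to $1$. Since $g'=1+U'g$,

$$\mathcal L_M\phi:=(\chi\phi_y)_y+\chi(y)(y^n-M)\phi_y=k(M).\tag{B.1}$$

We also set

$$H=\chi\phi_y+k=k(g+1),\qquad\ell=\frac{\delta^n}{A\theta},\qquad\Omega=\delta\tau\ell=\frac{D\sigma^2\tau}{A\theta}.$$

Because $\kappa>2$, the quantity $1/\Omega$ is negligible.

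**Lemma B1.** *(a) We have $H\le\Lambda^C$. The functions $\phi$, $\phi_M$, $\phi_{yyM}$ and $\partial_y^j\phi$ for $1\le j\le4$ are bounded by $\sigma^{-o(1)}H$. Changing $M$ by $1/\Lambda$ changes $H$ by a bounded factor. Also $\phi(2,\Lambda)\to0$.*

*(b) There is $M_*=M_0+o(1)$ such that $K(\xi):=\Omega\,k(M_*-\xi/\theta)$ satisfies $K(0)=1$, $(\log K)'=1+o(1)$ uniformly for $|\xi|\le\theta$, and $K(\xi)\le e^{\xi/2}$ for $\xi\le0$.*

*Proof.* (a) Write

$$\frac{g(y)}{\chi(y)}=\frac{y-y_-}{\chi(y)}\int_0^1e^{U(y)-U(y_-+w(y-y_-))}\,dw.$$

The prefactor is $1$ or $y+\Lambda$. The exponent is a polynomial whose derivatives are bounded by $\Lambda^C$. The integral equals $g/(y-y_-)$, and it is bounded when $y-y_-\le\Lambda^{-3}$. Hence $g/\chi$ and its derivatives of bounded order are at most $\Lambda^C(g+1)$.

Next, $0\le\partial_M\log g\le2\Lambda$, so $|\partial_M\log k|$ and $|\partial_M\log\phi|$ are at most $2\Lambda$. This proves the claim about shifting $M$. It also proves all the derivative bounds, once the bound on $\phi$ is known.

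The potential $U$ has its well at $y_w=0$ or $y_w=-\sqrt M$, and its barrier at $y_b=M^{1/n}$. To the left of $y_w$ we have $g'\le1$, so $g\le2\Lambda$. For $y_w\le w\le y$ we have $g(w)\le e^{U(w)-U(y)}g(y)$. This exponent is nonpositive if $Y\le y_b$. Otherwise it is at most $U(y_b)-U(Y)\le CM_0$. Thus $g(w)\le\sigma^{-o(1)}(g(y)+1)$ for all $w\le y$, which gives $\phi\le\sigma^{-o(1)}H$.

Bound the integrand defining $1/k$ from above, and integrate over a box of side $\Lambda^{-3}$ for a lower bound. This gives

$$\log(1/k)=\max_{y_-\le w\le y\le Y}\big(U(y)-U(w)\big)+O(\log\Lambda).\tag{B.2}$$

Hence $H\le\Lambda^C$, and $\phi(2,\Lambda)\le\Lambda^Ce^{U(2)-U(Y)}\le\Lambda^Ce^{-\Lambda}$.

(b) For $|M-M_0|\le2$, the maximum in (B.2) equals $\frac{n^2}{n+1}M^{1+1/n}$. Therefore

$$-\log\big(\Omega k(M)\big)=\theta(M-M_0)+O(\log\Lambda),$$

where $\log\Lambda=o(\theta)$. The left side is convex on the whole range of $M$, because $1/k$ is a Laplace transform in $M$. So it has a zero $M_*=M_0+o(1)$, and its slope is $\theta(1+o(1))$ for $|M-M_0|\le3/2$. By convexity the slope is at least $\theta/2$ for all larger $M$. ∎

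### The escape law under feedback

Use the time $r=(t-t_0)/(\tau\ell)$ and the input $\xi=\theta(M_*-M)$. Then $d\xi/dr=\tau\dot\mu$ and $k\,ds=K(\xi)\,dr$. The *visit* begins at $r=0$ and ends when $\xi=\theta$, or $M=2\Lambda$, or $r=\Lambda^2$. Its duration is $o(\tau)$.

Consider the neurons that at $t_0$ are in the chart and satisfy $y\le2$ and the bounds (i)–(ii) of Lemma A3. This set is determined at time $t_0$, and it makes up a fraction $q^-+o(1)$ of the population. Call such a neuron *alive* until $y$ reaches $Y$ or one of those two bounds fails. Failures concern an $o(1)$ fraction. Let $q(r)$ be the fraction of the population that is alive.

**Lemma B2.** *Uniformly over the visit,*

$$q(r)=q^-\exp\Big(-\int_0^rK(\xi)\Big)+o(1).$$

*Proof.* For a living neuron, $\Delta$ is negligible. Put $\psi=\sigma^2\delta^{-2}\Psi$. Lemma A2 and Itô's formula give

$$dy=\big[\chi(y)(y^n-M)+\chi'(y)+\varepsilon\big]ds+\beta\,d\widetilde W,$$

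$$d\psi=\big[\tfrac12\beta^2-\chi(y)+\varepsilon\big]ds+\varepsilon\,d\widetilde W,$$

with $\psi$ and $dM/ds$ negligible and $|\beta|\le\Lambda^C$.

Let $\Phi=\phi-\psi\phi_{yy}$, stopped when the neuron dies or the visit ends. The corrector replaces $\frac12\beta^2\phi_{yy}$ by $\chi\phi_{yy}$ in the drift. Each remaining error is a negligible multiple of a derivative listed in Lemma B1(a). So $\Phi=\phi+\varepsilon$ and, by (B.1),

$$d\Phi=(k+\varepsilon H)\,ds+d\mathcal M.\tag{B.3}$$

Here $\mathcal M$ is a stochastic integral against the neuron's own noise. No independence between the neuron and its input has been used.

To control the error, repeat the construction with $\phi^+=\phi(y,M+1/\Lambda)$. Since $\mathcal L_M=\mathcal L_{M+1/\Lambda}+\Lambda^{-1}\chi\partial_y$, the resulting bounded process has drift

$$k(M+1/\Lambda)+\Lambda^{-1}\chi\phi_y^++\varepsilon H\ \ge\ cH/\Lambda.$$

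Integrating over the life of the neuron, we get

$$\mathbb E\int H\,ds\le C\Lambda,\qquad\text{hence}\qquad\mathbb E\int\phi\,ds\le\sigma^{-o(1)}.\tag{B.4}$$

The total error in (B.3) is therefore negligible in $L^1$. Taking expectations in (B.3) gives $\mathbb E\int k\,ds\le C$. Itô's formula for $\Phi^2$ then gives $\mathbb E\langle\mathcal M\rangle\le C$.

The martingales of different neurons are orthogonal. By Doob's inequality, their population average is uniformly $O(N_\alpha^{-1/2})$ in probability. Let $\bar\phi$ be the sum of $\phi$ over living neurons, divided by $N_\alpha$. Initially $\phi=o(1)$, and $\phi=1$ at $Y$. Averaging (B.3) thus yields, uniformly,

$$q(r)-\bar\phi(r)=\hat q(r)+o(1),\qquad\hat q(r):=q^--\int_0^rKq.$$

By (B.4), $\mathbb E\int\bar\phi\,dr\le\sigma^{-o(1)}/\Omega$, which is negligible. So for small $\gamma>0$, with probability tending to one, every interval of length $\sigma^\gamma$ in the visit contains a point where $\bar\phi\le\sigma^\gamma$. The function $q$ is nonincreasing, and $\hat q$ has Lipschitz constant at most $K(\theta)=\sigma^{-o(1)}$. Hence $q\le\hat q+o(1)$ uniformly. The reverse inequality follows from $\bar\phi\ge0$.

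Finally, solve $\hat q'=-K\hat q-K(q-\hat q)$ by variation of constants. The second term contributes at most $\sup|q-\hat q|$. ∎

### The equation for the input

Suppose that a neuron reaches $Y$ while $\xi\ge-\theta$. For the next $\Lambda$ units of $s$ we have $M\le M_0+2$. Put $h_0=\frac12M_0^{1/(2n)}$. For $Y-h_0\le y\le\Lambda$, the drift in (A.3) is at least

$$\tfrac14\sqrt{M_0}\,\chi(y)\ge1+\lambda\beta^2,\qquad\lambda=c\sqrt{M_0}.$$

By the exponential martingale inequality, $y$ reaches $\Lambda$ within $\Lambda$ units of $s$, except with probability $e^{-2\lambda h_0}\to0$. By Lemma A4 the neuron then joins the other branch. Its transit lasts $O(\Lambda/\delta)$, which is negligible in the time $r$.

Any interval of the visit on which $\xi\le-\theta/2$ contributes at most $\Lambda^2e^{-\theta/4}=o(1)$ to $\int K$. By Lemma B2, the neurons that reach $Y$ while $\xi<-\theta$ therefore form an $o(1)$ fraction, at least until $\xi$ completes a second upward crossing of $[-\theta,-\theta/2]$. We discard them. Until then, Lemma A5 gives

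$$\xi(r')-\xi(r)=\int_r^{r'}u(q)+o(1)\,(1+r'-r).\tag{B.5}$$

The analysis below shows that no second upward crossing occurs.

### Proof of Proposition A6 for $\kappa>2$

Fix a large constant $L$. While $q$ is close to $q^-$, (B.5) shows that $\xi$ increases at speed at least $c$, up to an additive $o(1)$. The bound $K\le e^{\xi/2}$ then gives $\int K\le Ce^{-L/2}$ until $\xi=-L$. By Lemma B2, $q$ does stay close to $q^-$. Hence $\xi$ reaches $-L$ in time $O(\theta\Lambda)=o(\Lambda^2)$, with

$$q=q^-+O(e^{-L/2})+o(1).$$

*Case $u(0)>0$.* Then $u\ge c$ on $[0,q^-]$, so $\xi$ continues up to $\theta$. As $\xi$ is Lipschitz, $\int K\to\infty$, and $q\to0$.

*Case $u(0)<0$.* By Lemma B1(b), Lemma B2, (B.5) and Gronwall's inequality, $(\xi,q)$ now stays within $o(1)$ of the solution of (5) with the same data, on bounded intervals of $r$.

Along that solution, $\xi$ increases while $q>q_c$, so $q$ falls below $q_c$ in finite time. Then $\xi$ decreases and returns transversally to $-L$. The quantity $e^\xi+B(q-q_c\log q)$ is conserved. Thus $q-q_c\log q$ has the same value at both passages through $-L$. At the second passage,

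$$q=q^++O(e^{-L/2})+o(1),$$

with $q^+$ given by (4).

From then on $u(q)\le-c$, because $q$ is nonincreasing. So $\xi$ decreases at speed at least $c$, and the rest of the visit adds at most $Ce^{-L/2}$ to $\int K$. The visit ends with $M=2\Lambda$, after a time $O(\theta\Lambda)$. Let $\sigma\to0$ and then $L\to\infty$. The surviving fraction tends to $q^+$, and the survivors have $y<Y\le\Lambda^{1/3}$. ∎

## Appendix C: The relay, $\kappa<2$

Now $\delta^{n+1}=1/\tau$ and $\eta$ is negligible. Measure $s$ from $t_0$ and put $u_*=Au(q^-)>0$. In this appendix, "neuron" means a retained exposed neuron. As long as $s\le\Lambda^2$ and all neurons have $|y|\le\Lambda$, Lemma A5 gives

$$M(s')-M(s)=-u_*(s'-s)+o(1)(1+s'-s).\tag{C.1}$$

By Lemma A4, it suffices to bring all but an $o(1)$ fraction of the neurons to $y=\Lambda$, with $M\le\Lambda/4$, in time $s=O(\Lambda)$.

### At the fold

Use (A.3) and Lemma A1 with $\lambda=\eta^{-1/2}$. While $|y|\le\Lambda$ and $s\le\Lambda^2$, each $y$ differs negligibly from a solution of

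$$y'=y^2-M+\varepsilon.$$

Initially $-3\sqrt{2\Lambda}\le y\le-2$. Fix a large constant $y_1$, and let $s_1$ be the first time at which some neuron reaches $y_1$. Until $s_1\wedge\Lambda^2$, (C.1) holds and no neuron goes below $-\Lambda/2$.

While $M\ge4$, all neurons stay below $-1$. This lasts until a time $s_0$ of order $\Lambda$. The difference $d$ between two of the solutions satisfies $d'=(y_i+y_j)d+\varepsilon$, so it is negligible at $s_0$. A bounded time later $M\le-1$, and from then on $y'\ge y^2+1/2$. Hence $s_1\le s_0+C$, and all differences are still negligible at $s_1$.

At $s_1$, every neuron therefore has $y\ge y_1-1$, and $M\le5$. During the next unit of time $M\le C$, with $C$ independent of $y_1$. If $y_1$ is large, then $y'\ge y^2/2$, and every neuron reaches $\Lambda$ within that unit.

### At the Hopf point

Here we show that almost all neurons reach amplitudes that differ by at most a power of $\Lambda$, at a time when the input is already far beyond the bifurcation.

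*Step 1: small amplitudes.* Add a reference neuron that has no noise, receives the same input and does not act on the network. Start it on $\mathcal A_0$ at a slow time slightly before $T_0$, and denote its coordinates by a superscript $0$.

For small $\gamma>0$, $M\ge1$ and $y\in[\sigma^\gamma,2\sigma^\gamma]$, (A.3) gives drift at most $-y/3$ and variance rate at most $C\eta y$. By Lemma A3(a) and (A.1), all values of $y$, including $y^0$, are negligible until $M$ first equals $1$. By (C.1) this happens within $O(\Lambda)$ units of $s$. We reset $s=0$ at that stopping time.

*Step 2: differences.* Put $y_0=\Lambda^{-3}$. Complete $\zeta$ by transverse coordinates $\zeta_\perp$ that vanish on the center manifold. Then $\mathcal F\zeta_\perp=\mathsf B\zeta_\perp$, where the smooth matrix function $\mathsf B$ is strictly dissipative in a suitable Euclidean norm. By Lemma A3, $|\zeta_\perp|+1/\tau\le\varepsilon\delta$. Let

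$$V=\frac{|\zeta-\zeta^0|^2+|\zeta_\perp-\zeta_\perp^0|^2}{\delta\eta}.$$

Subtract the equations of the two neurons. While $y,y^0\le y_0$, the cubic term, the terms containing $\dot x_\sigma$ and the variation of $\mathsf B$ contribute Lipschitz constants $O(\delta y_0)$. In the time $s$ we obtain

$$\text{drift of }V\le\Big(\frac{2\operatorname{Re}\omega}{\delta}+Cy_0\Big)V+C,\qquad\text{variance rate}\le CV,\tag{C.2}$$

where $2\operatorname{Re}\omega/\delta=-M(1+O(\mu))$. Before $s=0$ we have $M\ge1$. The barrier principle for $\log V$ on $\{V\ge\Lambda\}$ then gives $V(0)\le2\Lambda$.

*Step 3: linear growth.* Let $s_1$ be the first time at which the reference or some neuron has $y=y_0$, capped at $\Lambda$. Put

$$\mathcal E(s)=\exp\Big(\delta^{-1}\int_0^s\omega(\mu)\Big).$$

Stop all stochastic integrals at the stopping time $s_*$ at which $s=\Lambda$ or $|M-1+u_*s|=1+u_*s/2$. By (C.1), $s_*\ge s_1$ with probability tending to one. Up to $s_*$,

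$$ce^{cs^2}\le|\mathcal E|\le Ce^{Cs^2}.$$

By (C.2), the process $S=(1+|\mathcal E|^{-2}V)^{1/2}$ has drift at most $Cy_0S+C$ and bounded variance rate. Lemma A1 and Gronwall's inequality give $S\le C\Lambda$ up to $s_1$. Consequently, $\Xi_i=\mathcal E^{-1}(\zeta_i-\zeta^0)/\sqrt{\delta\eta}$ satisfies, up to $s_1$,

$$|\Xi_i|\le C\Lambda,\qquad\Xi_i(s)=\Xi_i(0)+\mathcal M_i(s)+o(1),\qquad\mathcal M_i(s)=\frac{b_0}{|b_0|}\int_0^s\mathcal E^{-1}\,d\widetilde W^i.\tag{C.3}$$

Indeed, the drift error is $O(y_0\Lambda^2)$ and the error in the noise coefficient is negligible.

The variable $\zeta^0/\sqrt\delta$ starts at a negligible value, and the moving input forces it at rate $O(\sqrt\delta)$. So $\mathcal E^{-1}\zeta^0/\sqrt\delta$ stays negligible. With (C.3), this gives $y\le\varepsilon|\mathcal E|^2$ for the reference and for all neurons. Therefore

$$s_1\ge c\Lambda^{1/4},\qquad-M(s_1)\ge c\Lambda^{1/4}.\tag{C.4}$$

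*Step 4: few neurons remain near the equilibrium.* Fix $i\ne j$. The argument of $\mathcal E$ rotates at speed $(\omega_0+o(1))/\delta$. By (C.1), the bracket of $\operatorname{Re}(\mathcal M_i-\mathcal M_j)$ at $s_*$ therefore tends in probability to

$$\int_0^\infty e^{s-u_*s^2/2}\,ds>0.$$

The part of the bracket accumulated after time $c\Lambda^{1/4}$ tends to zero. By time change, $\operatorname{Re}(\mathcal M_i-\mathcal M_j)(s_1)$ is within $o(1)$ of a nondegenerate Gaussian variable independent of the past at $s=0$. It follows that only an $o(1)$ fraction of pairs have $|\Xi_i-\Xi_j|\le1/\Lambda$ at $s_1$.

This excludes $s_1=\Lambda$, since $|\mathcal E(\Lambda)|\ge ce^{c\Lambda^2}$ would then put some $y$ above $y_0$. So the reference or some neuron has $y=y_0$ at $s_1$.

Put $z_i=\zeta_i(s_1)/\sqrt\delta$ and $\varrho=\sqrt\eta\,|\mathcal E(s_1)|$. By (C.3), every $z_i$ lies within $C\Lambda\varrho$ of the reference value. If $C\Lambda\varrho\le\sqrt{y_0}/4$, then every $|z_i|\ge\sqrt{y_0}/2$. Otherwise, note that any two neurons with $|z|\le\varrho/(2\Lambda)$ form one of the rare pairs above. All but an $o(1)$ fraction then have $|z_i|\ge c\sqrt{y_0}\,\Lambda^{-2}$. In both cases, all but an $o(1)$ fraction have $y\ge\Lambda^{-8}$ at $s_1$.

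*Step 5: escape.* By (C.4) and $|dM/ds|\le C$, we have $-M\ge c\Lambda^{1/4}$ throughout the next unit of time, whatever the feedback does. For $\Lambda^{-9}\le y\le\Lambda$, the process $\log y$ then has drift at least $c\Lambda^{1/4}$ and negligible variance rate. By (A.1), these neurons reach $y=\Lambda$ in time $O(\Lambda^{-1/4}\log\Lambda)<1$.

This completes the proof of Proposition A6, and hence of Theorem 1. ∎

## Appendix D: Verification for the FitzHugh–Nagumo model

Hypothesis (H4) holds with $\mathcal V=1+v^2+w^2/\epsilon$, and $\partial_wG=-\epsilon a$ is real. For $0<a<1$ there is a unique equilibrium, whose voltage $v_0(x)$ has positive derivative. The deviation $z=v-v_0$ satisfies

$$\ddot z+(v_0^2-1+\epsilon a+2v_0z+z^2)\dot z+g_1z+g_2z^2+g_3z^3=0,$$

$$g_1=\epsilon(1-a+av_0^2),\qquad g_2=\epsilon av_0,\qquad g_3=\epsilon a/3.$$

A pair of eigenvalues crosses the imaginary axis transversally when $v_0=-\sqrt{1-\epsilon a}$. This defines $I_H$, and there $g_1=\epsilon(1-\epsilon a^2)$.

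At $I_H$, define $\tilde z=z+g_2z^2/(3g_1)+\cdots$ by

$$g_1\tilde z^2/2=g_1z^2/2+g_2z^3/3+g_3z^4/4.$$

The primitive of the damping coefficient is

$$v_0z^2+\frac{z^3}3=v_0\tilde z^2+\frac{1-2a+\epsilon a^2}{3(1-\epsilon a^2)}\,z^3-\frac{v_0g_3}{2g_1}\,z^4.$$

For a Liénard equation, the first nonzero Lyapunov coefficient corresponds to the first nonzero odd term of this primitive in $\tilde z$, and has the opposite sign [19]. The first Lyapunov coefficient thus has the sign of $2a-1-\epsilon a^2$, which has a simple zero at $a_B$. At $a=a_B$, the coefficient of $\tilde z^5$ is $2v_0g_2g_3/(3g_1^2)>0$, so the second Lyapunov coefficient is negative.

This is a nondegenerate Bautin point [17, §8.3]. In a suitable amplitude $\varrho$, the return map has displacement

$$\varrho\big(\beta_1+\beta_2\varrho^2-\varrho^4+O(\varrho^5)\big).$$

Here $\beta_1$ vanishes at $x=I_H$ with $\partial_x\beta_1>0$, and $\beta_2\asymp a-a_B$ at $x=I_H$. For small $a-a_B>0$, there is a nondegenerate fold of cycles at $\varrho^2\sim\beta_2/2$, with $I_H-I_F\asymp\beta_2^2$. The stable cycle has $\varrho^2\sim\beta_2$ at $I_H$. The sign of the displacement gives both connections. This proves (H1)–(H3).

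Averaging the second-order equation over a cycle gives $g_1\langle z\rangle=-g_2\langle z^2\rangle-g_3\langle z^3\rangle$. Since $g_2<0$, we have $m_1-m_0\sim c\varrho^2$. Let $d=(m_1-m_0)(I_F)$. Across $[I_F,I_H]$, the difference $m_1-m_0$ is at least $d(1-o(1))$ and ends at $2d(1+o(1))$, while $x$ and $m_0$ vary by $O(d^2)$.

Choose $I=I_H-Jm_0(I_H)+|J|d/2$. Then

$$\mathcal U(x,p)=|J|\Big(\frac d2-p\,(m_1-m_0)(x)\Big)+O(d^2).$$

As $a\downarrow a_B$, the sign conditions of Corollary 2 hold, $p_H\to1/4$ and $p_F\to1/2$. Under the final-size law, the value of $p$ after the first contact tends to the positive root of $1-p=e^{-4p/3}$, which is approximately $0.454$. For $a$ near $a_B$ this value lies strictly between $p_H$ and $p_F$, so there is no further contact. This proves Proposition 3. ∎
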